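# A Black-Box Reduction for Cross-Learning with Arbitrary Feedback and Unknown Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with cross-learning, an action taken in one context also produces the feedback it would have produced in other contexts. We study adversarial outcomes and i.i.d. contexts from an unknown distribution. Square-root regret free of the number of contexts is known for bandit and graph feedback, where the learner observes losses directly. Whether this extends to other feedback models has been open, even for finite partial monitoring.

We show that it extends to every feedback model. Suppose that each context, taken alone, has an algorithm with regret $\Gamma n^\beta$ over $n$ rounds against adaptive adversaries, where $\beta\ge 1/2$. Using these algorithms as black boxes, we obtain regret $\widetilde O(\Gamma\alpha^{1-\beta}T^\beta)$, where $\alpha$ is the independence number of the graph along which feedback is shared. The reduction preserves both expected and high-probability guarantees, and it is optimal up to logarithmic factors. The analysis builds on an idea of Huang and Huang (2024): errors that are large within one epoch can be controlled by a martingale argument across epochs.

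## 1 Introduction

Many online decision problems come with a context that changes the learner's objective but has little effect on what it observes. A seller's cost does not affect whether a price is accepted, and a bidder's value does not affect whether a bid wins. Feedback collected in one context can then be reused in others. Balseiro et al. (2019) call this *cross-learning*.

The central question is whether cross-learning removes the number of contexts $C$ from the regret. It does not when both losses and contexts are adversarial (Balseiro et al., 2019). For adversarial losses and i.i.d. contexts from an unknown distribution, the question has been answered one feedback model at a time. Schneider and Zimmert (2023) proved $\widetilde O(\sqrt{KT})$ expected regret for $K$-armed bandits. Huang and Huang (2024) strengthened this to a high-probability bound, and Huang and Huang (2025) treated strongly observable feedback graphs.

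These results all apply exponential weights to directly observed losses. They do not cover partial monitoring, where the learner sees only an indirect signal, or stronger benchmarks such as swap regret. The only fully general method we know runs a separate algorithm in each context, which turns a single-context bound $\Gamma n^\beta$ into $O(\Gamma C^{1-\beta}T^\beta)$. Even for locally observable partial monitoring games, whose single-context regret is of order $\sqrt T$, we know of no earlier bound free of $C$ that improves on the $T^{2/3}$ rate of uniform exploration.

We answer the question for all feedback models at once.

**Theorem 1 (Informal).** *If every context can be learned on its own with regret $\Gamma n^\beta$, where $\beta\in[1/2,1]$, then all contexts can be learned together with regret $\widetilde O(\Gamma\alpha^{1-\beta}T^\beta)$, without knowing their distribution.*

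Thus $\alpha$ takes the place of $C$. Under complete cross-learning $\alpha=K$, and under censored feedback $\alpha=1$. Section 4 gives the formal statement, a matching lower bound and applications.

### 1.1 Technical Overview

We keep copies of the given algorithm for every context, and train them on feedback collected in other contexts. There are two difficulties.

First, a black box must receive a sample from its *own* action distribution. It may want actions that almost no other context plays, and forcing these actions would destroy a square-root rate. We therefore arrange the copies in levels whose epochs double in length. Each level admits a population of contexts that can supply its own feedback, and passes the rest to the next level. A scaling procedure ensures that at most a $2^{-j}$ fraction passes level $j$.

Second, producing a correct sample requires observation probabilities, and these depend on the unknown context distribution. One epoch does not contain enough contexts to estimate them to the accuracy that a black box needs.

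Here we use the approach of Huang and Huang (2024). They analyze epochs under a filtration that omits the samples reserved for the next epoch. They retain a negative drift to absorb the variance across epochs, and they pass to a surrogate sequence that agrees with the real one with high probability. They apply these steps to the bias of a loss estimator. We apply them to the *law of the example handed to a black box*. Given the reserved samples, this law is distorted. Under the smaller filtration, it is correct up to a negligible loss of mass.

### 1.2 Related Works

Balseiro et al. (2019) introduced complete and partial cross-learning. Han et al. (2020) and Wen et al. (2024) studied cross-learning with graph feedback and stochastic rewards. Graphs on state–action pairs appear in Dann et al. (2020). The closest results are those of Schneider and Zimmert (2023) and Huang and Huang (2024, 2025). From Schneider and Zimmert we take the random splitting of pairs of rounds and the use of one epoch's contexts in the next.

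Those specialized analyses remain sharper in their own settings. For ordinary bandits our reduction gives $\widetilde O(K\sqrt T)$. Theorem 2 shows that no bound depending only on $\Gamma,\beta,\alpha$ and $T$ can avoid this loss.

Cesa-Bianchi et al. (2006) obtained $T^{2/3}$ regret in partial monitoring through uniform exploration. Bartók et al. (2014) and Lattimore and Szepesvári (2019) classified finite games. Foster et al. (2022) studied general adversarial decision making. Work on contextual partial monitoring, such as Bartók and Szepesvári (2012) and Balagopalan et al. (2026), assumes a stochastic model linking contexts to outcomes. We assume no such model and compete with every policy.

Several of our tools have precedents. Li et al. (2011) and Dudík et al. (2012) replay a learning algorithm by rejection sampling, with i.i.d. data and known propensities. Arora et al. (2012) update a black box once per batch. Agarwal et al. (2017) combine base algorithms under a stability condition on importance-weighted feedback, which we do not need. Our calibration step resembles matrix scaling (Sinkhorn, 1964), and the exchangeability identity in Lemma 6 is standard in self-normalized importance sampling.

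## 2 Problem Statement

There are contexts $[C]$, actions $[K]$ and a set $\mathcal X$ of outcomes. Let $V=[C]\times[K]$. An outcome $x$ specifies losses $\ell_c(a,x)\in[0,1]$ and the joint law of a table of signals $(\sigma(c,a))_{(c,a)\in V}$. We write $P_c(\cdot\mid a,x)$ for the law of $\sigma(c,a)$ and take it to be discrete. Signals may be deterministic, and they need not reveal any loss.

The learner knows a directed graph on $V$ that contains all self-loops. Its independence number $\alpha$ is the largest size of a set with no edge between distinct vertices. *Complete cross-learning* is the graph with edges $(c,a)\to(c',a)$ for all $c,c',a$. It has $\alpha=K$.

An oblivious adversary fixes $x_1,\dots,x_T$. In round $t$, the learner sees an independent context $c_t\sim\nu$, where $\nu$ is unknown, and chooses $a_t$. A signal table $\sigma_t$ is drawn independently according to $x_t$. The learner observes $\sigma_t(v)$ for every $v$ with $(c_t,a_t)\to v$.

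Each context has a class $\mathcal D_c$ of maps from $[K]$ to $[K]$. A comparator is a choice $\phi=(\phi_c)_c$ with $\phi_c\in\mathcal D_c$. As in earlier work, it is fixed before play and may depend on $\nu$ and the outcomes. Define
$$
g_c(a,x)=\ell_c(a,x)-\ell_c(\phi_c(a),x),\qquad
\mathrm{Reg}(\phi)=\sum_{t=1}^T g_{c_t}(a_t,x_t).
$$
Constant maps give the usual regret against a policy. Arbitrary maps give swap regret.

For each context $c$ and horizon $n$ we are given a *base algorithm*. It maps its first $k-1$ action–signal pairs to a distribution $p_k$ on $[K]$.

**Definition 1.** A *run* of this algorithm is a random sequence $(\bar x_k,\bar a_k,\bar\sigma_k)_{k\le\tau}$, with $\tau\le n$, that has the following property. Given $\tau\ge k$, the first $k-1$ triples and $\bar x_k$, the pair $(\bar a_k,\bar\sigma_k)$ has law $p_k(a)P_c(\sigma\mid a,\bar x_k)$. The regret of the run is $\sum_{k\le\tau}g_c(\bar a_k,\bar x_k)$.

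In words, a run is a single-context game against an adaptive adversary who may stop early. Fix $\Gamma\ge1$ and $\beta\in[1/2,1]$. We assume that one of the following holds for all $c$, $n$ and $\phi_c\in\mathcal D_c$.

- **(E)** Every run has expected regret at most $\Gamma n^\beta$.
- **(H$_{\delta'}$)** Every run has regret at most $\Gamma n^\beta$ with probability at least $1-\delta'$. Here $\Gamma$ may depend on $\delta'$.

## 3 The Algorithm

### 3.1 Intuition behind the Algorithm

Suppose that the copy for context $c$ proposes the distribution $p(c,\cdot)$. We let it act with some probability $s(c)$, so that it plays $a$ with probability $y(c,a)=s(c)p(c,a)$. We aim to give it the round-$t$ signal of action $a$ with probability exactly $\gamma y(c,a)$, for a fixed $\gamma$. It then faces a legitimate single-context game whose regret is, on average, $\gamma$ times the regret it causes.

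This is possible only if other contexts reveal $(c,a)$ often enough. We attach to each vertex $v$ a threshold $\theta(v)$ that measures the supply of its signal, and we make $s(c)$ small when the demand of $c$ exceeds this supply. Thresholds start near zero and are doubled whenever fresh contexts show enough supply. Raising a threshold only increases $y$, so supply that has been verified never disappears.

Level $j$ has epochs of length $2^jL$, where $L=\widetilde O(\alpha)$, and receives about a $2^{-j}$ fraction of the contexts. A typical copy at this level is updated about $T/(4^jL)$ times. The level therefore contributes regret of order
$$
2^jL\cdot\Gamma\big(T/(4^jL)\big)^\beta\le \Gamma L^{1-\beta}T^\beta .
$$

### 3.2 A Formal Description of the Algorithm

Let $T\ge3$ and $\delta\in(0,1]$. Set
$$
\iota=\lceil224\ln(T/\delta)\rceil,\qquad S=4\iota^2,\qquad \rho=\frac1{8\iota(S+1)},
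$$
$$
N_j=32\alpha\iota^3\,2^j,\qquad L_j=2\iota(S+1)N_j,\qquad L=L_0,
$$
$$
J=\lfloor\log_4(T/L)\rfloor,\qquad n_j=\Big\lceil \frac{T}{4^jL}\Big\rceil,\qquad \gamma_j=\frac{\rho}{2(N_j+1)}.
$$
If $T<4L$, the learner plays arbitrarily. Otherwise $1\le J\le\iota$, $L_J\le\sqrt{LT}$, and
$$
1/16\le\gamma_jL_j\le1/8. \tag{1}
$$

**Calibration.** The input is a function $z:V\to[0,1]$ with $\sum_a z(c,a)\le1$ for each $c$, together with batches $B_1,\dots,B_S$ of contexts. For thresholds $\theta:V\to(0,\infty)$, define
$$
s(c)=\Big(1+\sum_a\frac{z(c,a)}{\theta(c,a)}\Big)^{-1},\qquad y(c,a)=s(c)z(c,a),
$$
$$
Y_v(c)=\sum_{a:\,(c,a)\to v}y(c,a),\qquad h_v(c)=\min\{1,\,Y_v(c)/\theta(v)\}.
$$
These definitions give
$$
\sum_a \frac{y(c,a)}{\theta(c,a)}=1-s(c)\le1. \tag{2}
$$
Start from $\theta\equiv2^{-\iota}$. In stage $r=1,\dots,S$, simultaneously double $\theta(v)$ for every $v$ with $\sum_{c\in B_r}h_v(c)\ge\iota$, and then recompute $s,y,Y,h$. Return the final values. Sums over batches count multiplicity.

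**Algorithm 1.** Each level $j\in[J]$ divides time into epochs of length $L_j$. For every context $c$ it keeps a copy of the base algorithm with horizon $n_j$, restarted after every $n_j$ updates. Let $p^j(c,\cdot)$ be the current distribution of this copy.

Round $t$ is *active* if $L_J<t\le L_J\lfloor T/L_J\rfloor$. In inactive rounds the learner plays action 1 and performs only Step 1.

1. **Split the rounds.** Group the rounds into consecutive pairs. A fair coin makes one round of each pair the *feedback round* and the other the *sample round*. The sample context of pair $i$ is dealt to the level $j\equiv i\pmod\iota$, if there is one. In each of its epochs, level $j$ thus collects batches $B_0,B_1,\dots,B_S$ of $N_j$ contexts each. It uses them in its next epoch.

2. **Compute the policy.** At the start of a pair, set $u^1\equiv1$. For $j=1,\dots,J$, calibrate $z(c,a)=u^j(c)p^j(c,a)$ on the batches $B_1,\dots,B_S$ of level $j$. Call the results $s^j$ and $y^j$, and set $u^{j+1}=u^j(1-s^j)$.

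3. **Play.** In each round of the pair, select level $j$ and action $a$ with probability $y^j(c_t,a)$. With the remaining probability $u^{J+1}(c_t)$, play action 1. The selection uses one uniform variable, with intervals laid out in order of increasing $j$.

4. **Record weights.** Suppose that $t$ is a feedback round and level $j$ was selected. Using the quantities of level $j$, put $H_v=\sum_{c\in B_0}h_v(c)$. For each $v$ with $(c_t,a_t)\to v$, set
$$
w_t^j(v)=\rho\,\frac{y(v)}{Y_v(c_t)}\cdot\frac{h_v(c_t)}{h_v(c_t)+H_v}\,\mathbf 1\{h_v(c_t)+H_v\ge1\}. \tag{3}
$$
All other weights are zero.

5. **Update.** At the end of an epoch of level $j$, treat each context $c$ as follows. If the weights $w_t^j(c,a)$ of the epoch sum to more than 1, the copy *overflows* and is not updated. Otherwise choose $(t,a)$ with probability $w_t^j(c,a)$ and give the copy the pair $(a,\sigma_t(c,a))$. With the remaining probability, make no update.

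A weight is positive only if the corresponding signal was observed. The quantities for a context depend only on that context and on contexts that have already appeared. Its copies can therefore be created on first arrival by replaying the stored feedback. With oracle access to the graph, the observed signals and the base algorithms, the running time is polynomial in $T$ and $K$.

## 4 Main Result and Analysis

**Theorem 1 (Formal).** *Fix any context distribution, outcome sequence and comparator $\phi$. The following bounds hold with absolute constants.*

*(a) Under* (H$_{\delta'}$) *with $\delta'=(\delta/T)^5$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Reg}(\phi)=O\big(\Gamma\alpha^{1-\beta}T^\beta\log^5(T/\delta)\big).
$$

*(b) Under* (E)*, Algorithm 1 with $\delta=1$ satisfies*
$$
\mathbb E\,\mathrm{Reg}(\phi)=O\big(\Gamma\alpha^{1-\beta}T^\beta\log^4T\big).
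$$

The dependence on each parameter is optimal up to the logarithmic factors.

**Theorem 2.** *For all $\Gamma\ge1$, $\beta\in[1/2,1]$ and integers $T\ge\alpha\ge1$, there is a problem with independence number $\alpha$ that satisfies* (E) *and on which every learner has worst-case expected regret at least $\frac1{16}\min\{T,\Gamma\alpha^{1-\beta}T^\beta\}$. This holds even if $\nu$ is known and the signals do not depend on the context.*

**Corollary 3.** *The following bounds on expected regret hold for any number of contexts and unknown $\nu$.*

1. *Partial monitoring. Suppose that each context has its own outcome sequence and plays a game from a fixed finite list of finite $K$-action games, with complete cross-learning. The minimax regret is $0$, $\widetilde\Theta(\sqrt T)$, $\widetilde\Theta(T^{2/3})$ or $\Theta(T)$, according to the class of the hardest game on the list. For any family of non-degenerate locally observable games with at most $m$ signals, it is $\widetilde O(mK^2\sqrt T)$.*
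2. *Swap regret. With bandit signals and complete cross-learning, the regret against a separate swap function for each context is $\widetilde O(K^{3/2}\sqrt T)$.*
3. *Censored feedback. If playing $a$ reveals the signals of all actions $a'\le a$ in all contexts, then* (E) *implies regret $\widetilde O(\Gamma T^\beta)$.*

We now outline the proof of Theorem 1. Complete proofs of all three statements are in the appendix.

### 4.1 Regret Decomposition

Let $y_t^j$ and $u_t^j$ be the values used in round $t$. In inactive rounds put $y_t^j=0$ and $u_t^{J+1}=1$. Define
$$
A_j(c)=\sum_{t,a}y_t^j(c,a)g_c(a,x_t),\qquad M_j(c)=\sum_{t,a}y_t^j(c,a).
$$
Then
$$
\mathrm{Reg}(\phi)=\mathbf{noise}
+\underbrace{\sum_{t,c}\nu(c)u_t^{J+1}(c)g_c(1,x_t)}_{\mathbf{idle}}
+\sum_{j=1}^J\underbrace{\sum_c\nu(c)A_j(c)}_{\mathbf{level}_j}. \tag{4}
$$
Here $\mathbf{noise}$ is the sum of the differences between $g_{c_t}(a_t,x_t)$ and its conditional mean given the past. Azuma's inequality controls $\mathbf{noise}$, and calibration controls $\mathbf{idle}$.

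### 4.2 Isolating a Single Copy

It remains to bound $A_j(c)$ for one level and one context. Let $\mathcal H_e$ contain the randomness relevant to levels $1,\dots,j$ up to the end of epoch $e$, except for the batches that level $j$ collects in that epoch.

No level reads anything from a higher level, and the copies of level $j$ are frozen during an epoch. The policy $y_t^j$ is therefore independent of the normalizing batch $B_0$, although it may change many times while that batch is in use. The current context is exchangeable with the members of $B_0$. It follows that, given $\mathcal H_{e-1}$, the weight $w_t^j(v)$ has almost exactly the same mean as $\gamma_jy_t^j(v)$.

### 4.3 Analysis of a Single Copy

We restore the small missing mass to obtain surrogate updates. These form exact runs of the base algorithm, and with high probability they equal the real updates.

Within one epoch, the regret of the single update can be far from $\gamma_j$ times the regret that the copy causes. Across epochs, the differences form a martingale. We add a negative drift proportional to the update probability, which cancels the variance term in Freedman's inequality. With $R_j=\Gamma n_j^\beta$, this gives
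$$
A_j(c)\le 12\iota\,\frac{R_j}{\gamma_j}+\frac{2R_j}{n_j}M_j(c) \tag{5}
$$
with high probability. The bound is affine in $M_j(c)$, whose average under $\nu$ is at most $2^{1-j}T$ by calibration. Averaging over contexts and summing over levels gives the theorem.

## 5 Conclusions

With i.i.d. contexts, cross-learning replaces the number of contexts by the independence number of the sharing graph. This holds for arbitrary signals, needs no knowledge of the context distribution, and is optimal up to logarithmic factors. The reduction does not preserve rates faster than $\sqrt T$, and it requires base algorithms that tolerate adaptive adversaries. We do not know whether either restriction is necessary.

## Appendix A. Useful Lemmas

Put $\zeta=e^{-\iota/32}\le(\delta/T)^7$. Since $\iota\ge246$, we have $Se^{-\iota/8}\le\zeta$.

We use two Chernoff bounds for a sum $X$ of independent $[0,1]$ variables with mean $\mu$. First, $\Pr(X<\mu/2)\le e^{-\mu/8}$. Second, if $\mu\le\iota/2$, then $\Pr(X\ge\iota)\le e^\mu2^{-\iota}\le e^{-\iota/6}$.

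**Lemma 1 (Freedman's inequality).** *Let $X_1,X_2,\dots$ be a finite sequence of bounded variables adapted to $(\mathcal F_k)$. Let $\lambda>0$ satisfy $\lambda X_k\le1$ for all $k$. With probability at least $1-e^{-\iota}$,*
$$
\sum_kX_k\le\sum_k\mathbb E[X_k+\lambda X_k^2\mid\mathcal F_{k-1}]+\iota/\lambda .
$$

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the running product of $\exp\big(\lambda X_k-\mathbb E[\lambda X_k+\lambda^2X_k^2\mid\mathcal F_{k-1}]\big)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 2.** *Let $\mu$ be a nonnegative measure on $U\subseteq V$. If $\mu\{v'\in U:v'\to v\}\le\epsilon$ for every $v\in U$, then $\mu(U)\le2\alpha\epsilon$.*

*Proof.* Sum $\mu(v)\mu(v')$ over ordered pairs in $U$ that are equal or joined by an edge in either direction. The theorem of Motzkin and Straus (1965) says that this sum is at least $\mu(U)^2/\alpha$. By the hypothesis and the self-loops, it is at most $2\epsilon\mu(U)$. ∎

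The next two lemmas concern calibration of a fixed input $z$. The batches $B_0,\dots,B_S$ are independent, and each consists of $N\le T$ i.i.d. contexts from $\nu$. At any stage, write $\kappa(v)=\sum_c\nu(c)h_v(c)$.

**Lemma 3 (Few contexts are passed on).** *With probability at least $1-\zeta$, the output satisfies*
$$
\sum_c\nu(c)(1-s(c))\le16\alpha\iota^3/N+\zeta .
$$

*Proof.* Since $h_v\le1/\theta(v)$, a threshold can be doubled only when it is at most $N/\iota$. All thresholds therefore lie in $\{2^k:-\iota\le k<\iota\}$, a set of $2\iota$ values.

Condition on the start of a stage and define
$$
\mu(c,a)=\nu(c)\,y(c,a)/\theta(c,a).
$$
By (2), $\mu(V)=\sum_c\nu(c)(1-s(c))\le1$. Also by (2),
$$
h_v(c)\ge\sum_{a:\ (c,a)\to v,\ \theta(c,a)=\theta(v)}\frac{y(c,a)}{\theta(c,a)},
$$
because the right side is at most both $1$ and $Y_v(c)/\theta(v)$. Hence $\kappa(v)$ is at least the $\mu$-mass of the in-neighbors of $v$ that share its threshold.

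Apply Lemma 2 to the vertices with $\kappa(v)<2\iota/N$, one threshold value at a time. Their total mass is at most $8\alpha\iota^2/N$. Every other vertex fails to double with probability at most $e^{-\iota/4}$. By Markov's inequality, these failures have mass at most $e^{-\iota/8}$, except with probability $e^{-\iota/8}$. Thus, with probability at least $1-\zeta$, in every stage the vertices that are not doubled have mass at most
$$
\epsilon=8\alpha\iota^2/N+e^{-\iota/8}.
$$

Consider the potential $\Phi=\sum_c\nu(c)\ln(1/s(c))$. We always have $\ln(1/s(c))\le\ln(1+2^\iota)\le\iota$. The inequalities $x/(1+x)\le1-e^{-x}\le x$ then give
$$
\Phi/(2\iota)\le\mu(V)\le\Phi .
$$
A stage multiplies $1/s(c)$ by
$$
1-\frac12\sum_{a:\,(c,a)\text{ doubled}}\frac{y(c,a)}{\theta(c,a)} .
$$
So the new potential satisfies
$$
\Phi'\le\Phi-\frac{\mu(V)-\epsilon}{2}\le\Big(1-\frac1{4\iota}\Big)\Phi+\frac\epsilon2 .
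$$
After $S=4\iota^2$ stages, $\Phi\le\iota e^{-\iota}+2\iota\epsilon\le16\alpha\iota^3/N+\zeta$. The claim follows from $\mu(V)\le\Phi$. ∎

**Definition 2.** For the output of calibration, call $v$ *deficient* if $H_v<\max\{1,N\kappa(v)/2\}$. Let
$$
\operatorname{def}(c)=\sum_a y(c,a)\mathbf 1\{(c,a)\text{ is deficient}\}.
$$

**Lemma 4 (Admitted contexts are supplied).** *For every context $c$, $\mathbb E\operatorname{def}(c)\le3\zeta$.*

*Proof.* By (2), the vertices $(c,a)$ that are never doubled have total $y$-mass at most $2^{-\iota}\le\zeta$.

Fix $v=(c,a)$. The probability that $v$ is doubled in some stage in which $N\kappa(v)\le\iota/2$ is at most $Se^{-\iota/6}\le\zeta$. Suppose that this does not happen and that $v$ is doubled at least once.

Thresholds only increase, so $s$, $y$ and $Y_v$ only increase. The final $h_v$ is therefore pointwise at least half of its value just before the last doubling of $v$. Hence the final $\kappa(v)$ satisfies $N\kappa(v)\ge\iota/4\ge2$. The batch $B_0$ is independent of the calibration, so $v$ is then deficient with conditional probability at most $e^{-\iota/32}=\zeta$.

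Thus $v$ is both doubled and deficient with probability at most $2\zeta$. Since $y\le z$ and $\sum_az(c,a)\le1$, such vertices contribute at most $2\zeta$ in expectation. ∎

## Appendix B. Detailed Proof of Theorem 1

We have $L\le320\alpha\iota^6$, so
$$
L^{1-\beta}\le18\,\alpha^{1-\beta}\iota^3. \tag{6}
$$
If $T<4L$, then $\mathrm{Reg}(\phi)\le T\le(4L)^{1-\beta}T^\beta$ and we are done. Assume that $T\ge4L$.

In Sections B.1–B.4 we fix a level $j$ and a context $c$. We write $N,\gamma,n,y_t,w_t$ for $N_j,\gamma_j,n_j,y_t^j,w_t^j$. Epochs are those of level $j$, and sums run over active epochs.

### B.1 The Dependency Structure

All randomness is generated by the following independent variables.

- For each pair: its coin, its feedback context, its sample context, two selection variables and two signal tables.
- For each copy and epoch: a uniform variable for Step 5.

Call such a variable *relevant* unless it is a sample context not dealt to levels $1,\dots,j$, or an update variable of a level above $j$.

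Let $\mathcal H_e$ be generated by the relevant variables up to the end of epoch $e$, omitting the contexts dealt to level $j$ during epoch $e$.

Now let $i$ be a pair in epoch $e$, and let $B_0,\dots,B_S$ be the batches in use, which were collected in epoch $e-1$. Let $\mathcal G_i$ be generated by the relevant variables before pair $i$, omitting $B_0$ and the contexts dealt to level $j$ during epoch $e$. Then $\mathcal H_{e-1}\subseteq\mathcal G_i$.

**Lemma 5.**

1. *The policies, weights and updates of levels $1,\dots,j$ through epoch $e$ are $\mathcal H_e$-measurable.*
2. *The input $z$ of level $j$ in pair $i$ is independent of $(B_0,\dots,B_S)$.*
3. *The output of that calibration is $\mathcal G_i$-measurable. The batch $B_0$ and the variables of pair $i$ are jointly independent of $\mathcal G_i$.*

*Proof.* Consider a level $j'$. By the ordering in Step 3, whether it is selected, and with which action, depends only on the context, the selection variable and $y^1,\dots,y^{j'}$. Its weights vanish unless it is selected in a feedback round. By induction over time and levels, it therefore depends on no sample context or update variable of a higher level.

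A level first reads a batch in the epoch after collecting it. During that epoch its own copies are frozen, so its inputs $z$ do not depend on the batch. Finally, $B_0$ enters only the weights, and these affect nothing before the update at the end of the epoch. The three claims follow. ∎

By part 2, Lemmas 3 and 4 apply to every calibration in the algorithm. We write $\operatorname{def}_i(c)$ for the deficient mass in pair $i$.

### B.2 The Weights

**Lemma 6.** *Let $t$ be a round of pair $i$. Then $\sum_aw_t(c,a)\le\rho$. For every $a$,*
$$
\mathbb E[w_t(c,a)\mid\mathcal G_i]\le\gamma y_t(c,a),
$$
*and*
$$
\sum_a\mathbb E[\gamma y_t(c,a)-w_t(c,a)]\le3\gamma\zeta .
$$

*Proof.* Since $h_v\le Y_v/\theta(v)$, equation (3) gives $w_t(v)\le\rho y_t(v)/\theta(v)$. The first claim follows from (2).

Let $c'$ be the feedback context of the pair. Condition on $\mathcal G_i$, $B_0$, $c'$ and the event that $t$ is the feedback round. Level $j$ plays an in-neighbor of $v$ with probability $Y_v(c')$. The conditional mean of $w_t(v)$ is therefore
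$$
\rho\,y_t(v)\,\frac{h_v(c')}{h_v(c')+H_v}\,\mathbf 1\{h_v(c')+H_v\ge1\}, \tag{7}
$$
read as zero when the indicator vanishes.

Given $\mathcal G_i$, the function $h_v$ is fixed, and $c'$ and the members of $B_0$ are $N+1$ i.i.d. contexts. The denominator and the indicator in (7) are symmetric in these contexts. Averaging over which one appears in the numerator, and over the coin, gives
$$
\mathbb E[w_t(v)\mid\mathcal G_i]=\frac{\rho}{2(N+1)}\,y_t(v)\Pr\big(h_v(c')+H_v\ge1\mid\mathcal G_i\big).
$$
This proves the second claim. If $h_v(c')+H_v<1$, then $v$ is deficient, so Lemma 4 gives the third. ∎

**Lemma 7.** *In any given epoch, the copy overflows with probability at most $2T^2\zeta$.*

*Proof.* Let $W_i\le\rho$ be the total weight of the copy in pair $i$. Average (7) over $c'$ only. A deficient vertex contributes at most $\rho y_t(v)$. Any other vertex contributes at most $\rho y_t(v)\kappa(v)/H_v\le2\rho y_t(v)/N$. Hence
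$$
\mathbb E[W_i\mid\mathcal G_i,B_0]\le\rho\big(2/N+\operatorname{def}_i(c)\big).
$$

The indicator $I_i=\mathbf 1\{\operatorname{def}_i(c)\le1/N\}$ is determined by $\mathcal G_i$ and $B_0$, as are the weights of earlier pairs. Apply Lemma 1 to $W_iI_i$ with $\lambda=1/\rho$. The epoch has $\iota(S+1)N$ pairs, so with probability at least $1-e^{-\iota}$,
$$
\sum_iW_iI_i\le2\cdot\frac{3\rho}{N}\cdot\iota(S+1)N+\rho\iota<1 .
$$
By Lemma 4 and Markov's inequality, $\Pr(I_i=0)\le3N\zeta$. The overflow probability is thus at most $e^{-\iota}+\frac32L_jN\zeta\le2T^2\zeta$. ∎

### B.3 The Surrogate Updates

Let $p_e$ be the distribution of the copy during epoch $e$. It is $\mathcal H_{e-1}$-measurable. Let $Z_e=(t,a,\sigma)$ record the update at the end of the epoch, with $Z_e=\varnothing$ if there is none. Given $\mathcal H_{e-1}$, its law on triples is
$$
Q_e(t,a,\sigma)=\mathbb E\big[w_t(c,a)\mathbf 1\{\sigma_t(c,a)=\sigma\}\mathbf 1\{\text{no overflow}\}\mid\mathcal H_{e-1}\big].
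$$
Define the ideal law
$$
\begin{aligned}
Q_e^*(t,a,\sigma)&=\gamma\,\mathbb E[y_t(c,a)\mid\mathcal H_{e-1}]\,P_c(\sigma\mid a,x_t)\\
&=\gamma\,\mathbb E[u_t^j(c)s_t^j(c)\mid\mathcal H_{e-1}]\;p_e(a)\,P_c(\sigma\mid a,x_t).
\end{aligned}\tag{8}
$$
Its total mass $|Q_e^*|$ is at most $\gamma L_j\le1/8$. The table $\sigma_t$ is independent of $w_t$ and $\mathcal H_{e-1}$ jointly, so Lemma 6 gives $Q_e\le Q_e^*$ pointwise.

If $Z_e\ne\varnothing$, set $Z_e^*=Z_e$. Otherwise use fresh randomness to set $Z_e^*=(t,a,\sigma)$ with probability
$$
\frac{(Q_e^*-Q_e)(t,a,\sigma)}{1-|Q_e|},
$$
and set $Z_e^*=\varnothing$ with the remaining probability. We add this randomness to the filtration from epoch $e$ on, which changes none of the conditional laws above. Given $\mathcal H_{e-1}$, the surrogate $Z_e^*$ has law $Q_e^*$ on triples.

Let $e^*$ be the first epoch with $Z_e^*\ne Z_e$, or $\infty$ if there is none.

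**Lemma 8.** *We have $\Pr(e^*<\infty)\le T^3\zeta$. Moreover, list the nonempty $Z_e^*$ with $e\le e^*$, replace each time $t$ by $x_t$, and cut the list into consecutive blocks of $n$ updates, the last possibly shorter. Each block, conditioned on being nonempty, is a run of the base algorithm.*

*Proof.* The probability of a disagreement is at most $\sum_e\mathbb E[|Q_e^*|-|Q_e|]$. The total weight in an epoch is at most $\rho L_j/2$. By Lemmas 6 and 7, the sum is at most
$$
3\gamma\zeta T+\frac{\rho T}2\cdot2T^2\zeta\le T^3\zeta .
$$

The event $\{e\le e^*\}$ belongs to $\mathcal H_{e-1}$. On this event the real and surrogate histories agree before epoch $e$. Thus $p_e$ is the output of the base algorithm on the current surrogate block.

By the product form in (8), given $\mathcal H_{e-1}$ and the event that $Z_e^*$ is nonempty with time $t$, its action and signal have law $p_e(a)P_c(\sigma\mid a,x_t)$. This law depends only on the earlier triples of the block and on $x_t$. Averaging over the epoch and the time at which a given step of the block occurs yields the property in Definition 1. ∎

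### B.4 Upper Bounding the Regret of One Copy

Put $R=\Gamma n^\beta\ge\sqrt n$ and $b=R/n$.

**Lemma 9.** *Under the hypothesis of Theorem 1(a), inequality (5) fails with probability at most $3\delta/T^4$. Under* (E)*,*
$$
\mathbb EA_j(c)\le2R/\gamma+2b\,\mathbb EM_j(c).
$$

*Proof.* If $b>1$, both claims follow from $A_j(c)\le M_j(c)$. Assume that $b\le1$.

Let $A^{(e)}$ and $M^{(e)}$ be the contributions of epoch $e$ to $A_j(c)$ and $M_j(c)$. Let $U_e=\mathbf 1\{Z_e^*\ne\varnothing\}$. Let $G_e=g_c(a,x_t)$ if $Z_e^*=(t,a,\sigma)$, and $G_e=0$ otherwise. Define
$$
X_e=\gamma A^{(e)}-G_e+bU_e-2b\gamma M^{(e)} .
$$
Then
$$
\gamma A_j(c)=\sum_eX_e+\sum_e(G_e-bU_e)+2b\gamma M_j(c). \tag{9}
$$

*The first sum.* Put $q_e=|Q_e^*|$. By (8),
$$
\mathbb E[G_e\mid\mathcal H_{e-1}]=\gamma\,\mathbb E[A^{(e)}\mid\mathcal H_{e-1}],\qquad
\mathbb E[U_e\mid\mathcal H_{e-1}]=\gamma\,\mathbb E[M^{(e)}\mid\mathcal H_{e-1}]=q_e .
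$$
Hence $\mathbb E[X_e\mid\mathcal H_{e-1}]=-bq_e$.

Since $\gamma M^{(e)}\le1/8$, we have $|X_e|\le3\gamma M^{(e)}+2U_e\le3$ and
$$
\mathbb E[X_e^2\mid\mathcal H_{e-1}]\le\mathbb E\big[18(\gamma M^{(e)})^2+8U_e\mid\mathcal H_{e-1}\big]\le11q_e .
$$
Apply Lemma 1 with $\lambda=b/11$. The negative drift cancels the variance term, so with probability at least $1-e^{-\iota}$,
$$
\sum_eX_e\le11\iota/b\le11\iota R .
$$
The last step uses $n\le R^2$. We also have $\mathbb E\sum_eX_e\le0$.

*The second sum.* The number of nonempty blocks in Lemma 8 is at most $T$, and also at most $1+\sum_{e\le e^*}U_e/n$.

Under (H$_{\delta'}$), except with probability $T\delta'+T^3\zeta$, every block has regret at most $R$ and $e^*=\infty$. In that case $\sum_e(G_e-bU_e)\le R$. Substituting in (9) gives (5), with failure probability at most
$$
e^{-\iota}+T\delta'+T^3\zeta\le3\delta/T^4 .
$$

Under (E), each block has expected regret at most $R$ times the probability that it is nonempty. Hence $\mathbb E\sum_{e\le e^*}(G_e-bU_e)\le R$. The epochs after $e^*$ add at most $2T\cdot T^3\zeta\le1\le R$. Taking expectations in (9) finishes the proof. ∎

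### B.5 Upper Bounding the Remaining Terms

We have $u^{j+1}\le1-s^j$ and $16\alpha\iota^3/N_j=2^{-j-1}\ge\zeta$. By Lemma 3, for each active round $t$ and each level $j$,
$$
\sum_c\nu(c)u_t^{j+1}(c)\le2^{-j} \tag{10}
$$
with probability at least $1-\zeta$.

Let $\mathcal E$ be the event that (10) always holds. Then $\Pr(\mathcal E^c)\le TJ\zeta\le\delta/3$. There are at most $2L_J$ inactive rounds, and $\sum_ay_t^j(c,a)\le u_t^j(c)$. So on $\mathcal E$,
$$
\sum_c\nu(c)M_j(c)\le2^{1-j}T,\qquad
\mathbf{idle}\le2L_J+2^{-J}T\le4\sqrt{LT}. \tag{11}
$$
Since $\zeta\le2^{-j}$, both bounds also hold in expectation after doubling their right sides.

The policy of round $t$ is determined before $c_t$ is drawn. Thus $\mathbf{noise}$ is a martingale in the natural filtration, and each increment lies in a predictable interval of length 2. It has mean zero. By Azuma's inequality, it is at most $\sqrt{2T\ln(3/\delta)}$ with probability at least $1-\delta/3$.

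### B.6 Combining the Pieces

For $j\le J$ we have $T/(4^jL)\le n_j\le2T/(4^jL)$. Together with (1) and $\beta\ge1/2$, this gives
$$
\frac1{\gamma_j}\le16L_j,\qquad \frac{2^{-j}T}{n_j}\le L_j,\qquad R_jL_j\le2\Gamma L^{1-\beta}T^\beta. \tag{12}
$$

For part (a), let $F_j$ be the random set of contexts for which (5) fails at level $j$. Lemma 9 gives $\mathbb E\sum_j\nu(F_j)\le3J\delta/T^4$. By Markov's inequality, $\sum_j\nu(F_j)\le1/T$ with probability at least $1-\delta/3$. Since $A_j(c)\le T$, these contexts then contribute at most 1 to (4). In particular, no union bound over contexts is needed.

On the intersection of this event with $\mathcal E$, inequalities (5), (11) and (12) give
$$
\sum_j\mathbf{level}_j\le1+\sum_j(192\iota+4)R_jL_j=O\big(\iota^2\,\Gamma L^{1-\beta}T^\beta\big).
$$
The terms $\mathbf{idle}$ and $\mathbf{noise}$ obey the same bound, because $\sqrt{LT}\le L^{1-\beta}T^\beta$. The three failure probabilities sum to at most $\delta$, and (6) proves part (a).

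For part (b), the expected bounds in Lemma 9 and Section B.5 give $\mathbb E\,\mathbf{level}_j\le40R_jL_j$. Summing over the $J\le\iota$ levels and applying (12) and (6) proves the claim. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

### C.1 Proof of Theorem 2

Let $d=\lceil T/\alpha\rceil$ and $\epsilon=\min\{1,\Gamma d^{\beta-1}\}$. There are $\alpha$ equally likely contexts. An action is a pair $(k,f)\in[\alpha]\times\{\pm1\}^d$, and an outcome is a pair $(i,\omega)\in[d]\times\{\pm1\}^\alpha$. In every context the signal is $(i,\omega_k)$. The loss is
$$
\ell_c\big((k,f),(i,\omega)\big)=
\begin{cases}(1-\epsilon f_i\omega_c)/2,&k=c,\\ 1,&k\ne c.\end{cases}
$$
Two vertices are joined when their actions have the same $k$. The graph consists of $\alpha$ disjoint cliques, so its independence number is $\alpha$. Comparators are constant maps.

In context $c$, the actions with $k=c$ dominate all others. They form a full-information game with $2^d$ actions and losses in an interval of length $\epsilon$. On every run, exponential weights over these actions has expected regret at most
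$$
\epsilon\min\{n,\sqrt{nd}\}\le\epsilon\,n^\beta d^{1-\beta}\le\Gamma n^\beta .
$$
Thus (E) holds.

Draw $f^1,\dots,f^\alpha$ independently and uniformly from $\{\pm1\}^d$. In round $t$, use the index $i_t=\lceil t/\alpha\rceil$ and the bits $\omega_{t,c}=f^c_{i_t}$. The policy $c\mapsto(c,f^c)$ is optimal in every round, so all instantaneous regrets against it are nonnegative.

Call a round *new* if its context has not appeared earlier with the same index. Each round is new with probability at least $(1-1/\alpha)^{\alpha-1}\ge1/e$.

Let $D$ count the rounds in which the learner chooses $k\ne c_t$. Each costs at least $\epsilon/2$, so
$$
\mathbb E\,\mathrm{Reg}\ge\frac\epsilon2\,\mathbb ED .
$$
Each such round also reveals only one bit. Therefore, in all but at most $D$ of the new rounds, the bit $\omega_{t,c_t}$ is still unrevealed. The conditional expected regret of such a round is at least $\epsilon/2$, so
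$$
\mathbb E\,\mathrm{Reg}\ge\frac\epsilon2\,(T/e-\mathbb ED).
$$

Adding the two bounds gives $\mathbb E\,\mathrm{Reg}\ge\epsilon T/(4e)$. Since $d\le2T/\alpha$ and $4e\sqrt2<16$, this is at least the claimed bound. Some fixed choice of $f^1,\dots,f^\alpha$ attains it. ∎

### C.2 Proof of Corollary 3

**Partial monitoring.** We use the following result of Lattimore and Szepesvári (2020a; 2020b, Chapter 37). Consider a finite game with deterministic signals $\sigma(a,x)$. Let $\Pi$ be its set of Pareto optimal actions with duplicates removed, and let $\Psi_q(z)=\sum_{a'\in\Pi}q(a')(e^{-z_{a'}}+z_{a'}-1)$.

If the game is globally observable, there is a constant $\Lambda\ge1$ with the following property. For every $\eta\le1/\Lambda$ and every distribution $q$ on $\Pi$, there are a positive distribution $p$ on $[K]$ and vectors $f(a,\sigma)\in\mathbb R^\Pi$ such that, for every outcome $x$:

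- the difference $\sum_af(a,\sigma(a,x))_{a'}-\ell(a',x)$ is the same for all $a'\in\Pi$;
- we have
$$
\langle p-q,\ell(\cdot,x)\rangle+\frac1\eta\sum_ap(a)\,\Psi_q\Big(\frac{\eta f(a,\sigma(a,x))}{p(a)}\Big)\le\sqrt{\Lambda\eta}.
$$

For locally observable games the right side can be replaced by $\Lambda\eta$. If the game is also non-degenerate and has at most $m$ signals, one can take $\Lambda=O(m^2K^3)$.

Their algorithm runs exponential weights on $\Pi$ with the estimates $\hat\ell_k=f(\bar a_k,\bar\sigma_k)/p(\bar a_k)$, and plays the distribution $p$ associated with the current weights $q_k$. For every $a'\in\Pi$ and every sample path,
$$
\sum_{k\le\tau}\big(\langle q_k,\hat\ell_k\rangle-\hat\ell_k(a')\big)\le\frac{\ln K}\eta+\frac1\eta\sum_{k\le\tau}\Psi_{q_k}(\eta\hat\ell_k).
$$
Taking conditional expectations term by term, a run has expected regret at most $\eta^{-1}\ln K+n\Lambda\eta$ in the local case, and at most $\eta^{-1}\ln K+n\sqrt{\Lambda\eta}$ in the global case.

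Balancing the two terms verifies (E) for comparators in $\Pi$, with
$$
(\Gamma,\beta)=\big(2\sqrt{\Lambda\ln K},\,1/2\big)\quad\text{and}\quad(\Gamma,\beta)=\big(2(\Lambda\ln K)^{1/3},\,2/3\big),
$$
respectively. If the balancing value of $\eta$ exceeds $1/\Lambda$, then $n<\Lambda\ln K$ and the trivial bound $n$ suffices.

The outcomes are fixed in advance, so some policy of least expected loss uses an action of $\Pi$ in every context. Theorem 1(b) with $\alpha=K$ now gives the $\sqrt T$ and $T^{2/3}$ upper bounds. In a trivial game the learner plays a dominant action, and regret never exceeds $T$. The lower bounds follow from the single-context classification (Lattimore and Szepesvári, 2019) by concentrating $\nu$ on a hardest game.

**Swap regret.** Use the construction of Blum and Mansour (2007). Keep $K$ exponential-weights distributions $q_1,\dots,q_K$, and play a distribution satisfying $p=\sum_ip(i)q_i$. Give instance $i$ the loss vector $p(i)\hat\ell$, where $\hat\ell$ is the usual importance-weighted estimate.

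The second-order terms of one round sum to
$$
\sum_ip(i)^2\langle q_i,\hat\ell^2\rangle\le\langle p,\hat\ell^2\rangle,
$$
which has conditional mean at most $K$. Every run therefore has expected regret at most $K\ln K/\eta+\eta Kn/2$ against any fixed swap function. So (E) holds with $\Gamma=K\sqrt{2\ln K}$ and $\beta=1/2$. Apply Theorem 1(b) with $\alpha=K$.

**Censored feedback.** Any two vertices are joined by an edge in at least one direction. Hence $\alpha=1$, and Theorem 1(b) gives the claim. ∎
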